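# Shrinkage and Collapse of Nuclear Norm Matrix Completion on a Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm minimization is reported to work poorly when the observed entries lie along a band, as they do in structure from motion. This paper determines the order of its error. We consider an $n\times n$ matrix of any fixed rank with independent Gaussian factors, observed without noise on a block band of width $w\gg\log n$, in which every block of rows meets two blocks of columns.

Exact recovery sets in at $w\asymp n^{1/2}$. For $w\ll n^{1/2}$, the outcome depends on how a minimizer is selected. The minimizer of least Frobenius norm has relative error of order $\min\{1,n^2/w^5\}$, which is also the order of the worst minimizer. The limit of the interior-point central path has relative error of order $\min\{1,n/w^3\}$. For $w\ll n^{2/5}$ and $w\ll n^{1/3}$ respectively, these two solutions collapse: their norms become negligible compared with that of the true matrix. In rank one we also establish the exponent $2/5$, up to a logarithmic factor, for the ordinary diagonal band.

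## 1 Introduction

Many incomplete matrices owe their missing entries to locality. A feature point stays in view for a limited number of frames, so the measurements in structure from motion (SfM) are concentrated around a diagonal. Wang, Lee, Cheong and Toh (2015) named such structured support, along with noise and corruptions, as a defining difficulty of *practical matrix completion*. On the banded Dinosaur sequence, the convex methods they tested gave unsatisfactory trajectories, while their rank-constrained method PARSuMi succeeded. They attributed failures of this kind to violated assumptions and to a "Robin Hood" tendency of convex penalties to level out magnitudes.

A violated sufficient condition does not show that a method fails, and it does not tell us how large the error is. We therefore ask:

> **Given** a well-behaved low-rank matrix and exact observations on a band, **how far** from it are the completions of minimum nuclear norm?

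Let $W=UV^T$, where $U,V\in\mathbb R^{n\times r}$ have independent standard Gaussian entries and $r$ is fixed. The convex program is

$$\min_X\{\|X\|_*\mid \mathcal P_\Omega(X-W)=0\}.\tag{1}$$

To define the band, let $L=n/w$ be an even integer and put $I_x=((x-1)w,(x+1)w]\cap\{1,\dots,n\}$ for $x=0,\dots,L$. The sets with odd $x$ partition the rows, and those with even $x$ partition the columns. The **block band** is

$$\Omega=\bigcup_{a\text{ odd}}I_a\times(I_{a-1}\cup I_{a+1}).\tag{2}$$

It contains all entries with $|i-j|\le w$ and none with $|i-j|\ge 3w$. In SfM terms, each interior batch of features is tracked through two consecutive batches of frames.

Problem (1) may have many minimizers, and two of them are singled out by standard algorithms. The first is the minimizer $X^F$ of least Frobenius norm, which a vanishing Tikhonov term selects. The second is the limit $X^B$, as $\nu\downarrow0$, of the central path

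$$\min\Big\{\tfrac12\operatorname{tr}\mathbf M-\nu\log\det\mathbf M\ \Big|\ \mathbf M=\begin{pmatrix}\ast&X\\X^T&\ast\end{pmatrix}\succ0,\ \mathcal P_\Omega(X-W)=0\Big\},\tag{3}$$

which interior-point methods follow. We measure accuracy by $\operatorname{err}(X)=\|X-W\|_F/\|W\|_F$. Table 1 summarizes our main result, Theorem 1.

| Bandwidth | $X^F$ | $X^B$ | Rank constraint |
|---|---|---|---|
| $w\gg n^{1/2}$ | exact | exact | exact |
| $n^{2/5}\ll w\ll n^{1/2}$ | error $\asymp n^2/w^5$ | error $\asymp n/w^3$ | exact |
| $n^{1/3}\ll w\ll n^{2/5}$ | collapses | error $\asymp n/w^3$ | exact |
| $\log n\ll w\ll n^{1/3}$ | collapses | collapses | exact |

*Table 1. Behavior in probability on the block band, for Gaussian factors of fixed rank. "Collapses" means $\|X\|_F/\|W\|_F\to0$.*

The loss of exact recovery is thus harmless over a polynomial range of bandwidths. The real breakdown comes later, and it is total. In the third row, two exact solutions of the same convex program are asymptotically $W$ and asymptotically zero.

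The mechanism is geometric. A minimizer amounts to a chain of $r$-dimensional subspaces, one for each block. Fluctuations in the factors force about $n/w^2$ kinks into this chain, with angles of about $w^{-1/2}$. The objective fixes these angles but leaves their directions free. When the directions are aligned, the angles add up to $n/w^{5/2}$. Along the central path the directions are orthogonal, and the squared angles add up to $n/w^3$.

Section 2 reviews earlier work. Section 3 describes the optimal set exactly, and Section 4 derives the error rates. Section 5 discusses regularization, corruptions and the diagonal band. Two proofs are deferred to the Appendix.

## 2 A survey of results

### 2.1 Matrix completion via nuclear norm minimization

For uniform sampling, the theory begun by Candès and Recht (2009) now gives exact recovery of a $\mu$-incoherent matrix from $O(\mu nr\log n)$ entries (Hariri 2026; Yan et al. 2026). In contrast, Table 1 shows a collapse with nearly $n^{7/5}$ entries.

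The guarantees for deterministic patterns by Bhojanapalli and Jain (2014) and Lee et al. (2023) need a well-connected observation graph, which a narrow band does not have. Chatterjee (2020) characterizes the patterns that allow stable recovery uniformly over bounded low-rank matrices, and these must reveal a positive fraction of the entries. Capponi and Stojnic (2024) obtain precise phase transitions and worst-case errors for one missing block, at rank proportional to $n$.

On the negative side, Shi and Yu (2011) point out that (1) can have multiple solutions, and Cosse and Demanet (2021) note that it can fail in rank one. Chen et al. (2016) study local sampling in community recovery and suggest matrix completion with locality as a further problem. To our knowledge, the order of the error of (1) on a band has not been determined before, even in rank one.

### 2.2 Matrix factorization on a band

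With the rank constrained, (2) determines $W$ almost surely once $w\ge r$. Each observed block fixes its two factors up to an invertible $r\times r$ matrix, and the overlaps force these matrices to agree. This argument, which gives the last column of Table 1, is well known; see Király and Tomioka (2012) and Bishop and Yu (2014) for related results. The errors in the table are therefore due to the relaxation alone.

### 2.3 Sources of the techniques

Section 3 uses the classical theory of positive semidefinite and maximum-determinant completion (Dym and Gohberg 1981; Grone et al. 1984). The reduced problem found there is a matrix-valued relative of total variation regression and the taut string (Mammen and van de Geer 1997). Counting pieces by integration by parts is an idea from shape-restricted regression (Meyer and Woodroofe 2000), which we adapt to a nonlinear semidefinite problem.

## 3 Subspace parameterization of the optimal set

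Throughout, $\|\cdot\|$ is the spectral norm. Let $F_x$ consist of the rows $I_x$ of $U$ if $x$ is odd, and of $V$ if $x$ is even. Put $G_x=F_x^TF_x/(2w)$. This section is deterministic and only assumes $G_x\succ0$. Consider the following problem in symmetric $r\times r$ matrices:

$$\Phi(G)=\min_S\Big\{\sum_{x=0}^L\langle G_x,S_x\rangle\ \Big|\ \begin{pmatrix}S_x&I\\I&S_{x+1}\end{pmatrix}\succeq0,\ \ 0\le x<L\Big\}.\tag{4}$$

The constraints say that each $S_x\succ0$ and that each $K_x:=S_x^{-1/2}S_{x+1}^{-1/2}$ is a contraction. By a *frame* we mean a matrix with $r$ orthonormal columns.

**Proposition 1 (The optimal set).** *Problem (4) has a unique solution $S$. The minimizers of (1) are exactly the matrices with blocks*

$$X_{ab}=F_aS_a^{1/2}\,\Gamma_{ab}\,S_b^{1/2}F_b^T,\qquad \Gamma_{ab}=E_a^TE_b\quad(a\text{ odd},\ b\text{ even}),\tag{5}$$

*where $E_0,\dots,E_L$ are frames in a common Euclidean space with $E_x^TE_{x+1}=K_x$. Moreover, there are $P_x,Q_x\succeq0$, equal to zero for $x=-1$ and $x=L$, such that*

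$$G_x=P_x+Q_{x-1},\qquad S_xG_xS_x=Q_x+P_{x-1}.\tag{6}$$

*Proof.* We first record a construction. Let $\widehat K_x$ be square contractions of a common size, with upper left blocks $K_x$. Starting from an isometry $\widehat E_0$, set

$$\widehat E_{x+1}=\widehat E_x\widehat K_x+\widehat E'_x(I-\widehat K_x^T\widehat K_x)^{1/2},$$

where $\widehat E'_x$ is an isometry onto new orthogonal dimensions. The first $r$ columns of the $\widehat E_x$ are frames satisfying

$$E_x^TE_y=[\widehat K_x\cdots\widehat K_{y-1}]_{11}\qquad(x<y).\tag{7}$$

Recall that $\|X\|_*$ is the minimum of $\frac12(\|A\|_F^2+\|B\|_F^2)$ over all factorizations $X=AB^T$. Let $A_x$ be the block $I_x$ of $A$ or $B$, according to parity, and let $\Pi_x$ be the projection onto the column space of $F_x$. Replacing each $A_x$ by $\Pi_xA_x$ preserves the observed blocks. It strictly lowers the cost unless $A_x=F_x\alpha_x^T$ for some matrices $\alpha_x$.

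For factors of this form, the constraints read $\alpha_x^T\alpha_{x+1}=I$ and the cost is $w\sum\langle G_x,\alpha_x^T\alpha_x\rangle$. The matrices $S_x=\alpha_x^T\alpha_x$ are feasible in (4). Conversely, by (7), every feasible $S$ arises from $\alpha_x=E_xS_x^{1/2}$. This gives (5), once $S$ is known to be unique.

Problem (4) is coercive and strictly feasible. Its solutions are therefore characterized by common multipliers $\begin{pmatrix}P_x&-Y_x\\-Y_x^T&Q_x\end{pmatrix}\succeq0$ with $G_x=P_x+Q_{x-1}$ and

$$Y_x=P_xS_x,\quad P_x=Y_xS_{x+1},\quad Q_x=Y_x^TS_x,\quad Y_x^T=Q_xS_{x+1}.$$

Hence $G_xS_x=Y_x+Y_{x-1}^T$, which determines $S$. Also $S_xP_xS_x=Q_x$ and $S_{x+1}Q_xS_{x+1}=P_x$, which gives (6). ∎

We call the edge $(x,x+1)$ a **kink** if $K_x\ne I$, or equivalently $S_{x+1}\ne S_x^{-1}$. The number of kinks is denoted by $N$.

**Proposition 2 (The central path).** *The limit $X^B$ exists. It is given by (5) with $\Gamma_{xy}=K_x\cdots K_{y-1}$ for $x<y$.*

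*Proof.* The solution of (3) is unique, so it is invariant under conjugation by $\operatorname{diag}(2\Pi_x-I)$. It therefore splits along the range and kernel of $\operatorname{diag}(\Pi_x)$. The part on the kernel is a multiple of the identity and contributes nothing to $X$.

The other part has blocks $F_xM_{xy}F_y^T$, where $M$ minimizes $w\sum\langle G_x,M_{xx}\rangle-\nu\log\det M$ subject to $M_{x,x+1}=I$. Stationarity makes $M^{-1}$ block tridiagonal. Thus $M$ is the covariance of a Gaussian Markov chain, and $M_{xz}=M_{xy}M_{yy}^{-1}M_{yz}$ for $x<y<z$. As $\nu\downarrow0$ the duality gap vanishes, so $M_{xx}\to S_x$ by uniqueness. Consequently

$$M_{xy}\to S_{x+1}^{-1}\cdots S_{y-1}^{-1}=S_x^{1/2}K_x\cdots K_{y-1}S_y^{1/2}.\qquad∎$$

## 4 Recovery error on the block band

### 4.1 The three thresholds

We write $Y_n\asymp_P a_n$ if $Y_n/a_n$ and its reciprocal are bounded in probability. Let $\mathcal B(t)$, $0\le t\le1$, be a symmetric $r\times r$ matrix whose upper triangular entries are independent Brownian bridges. Their variance is $2t(1-t)$ on the diagonal and $t(1-t)$ off it.

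**Theorem 1.** *Fix $r\ge1$. Let $W$ have independent standard Gaussian factors, let $\Omega$ be the block band (2), and let $n\to\infty$ with $w/\log n\to\infty$.*

*(a) If $W$ is a minimizer of (1), it is the only one. If $w/\sqrt n\to\kappa\in[0,\infty]$, the probability of this event tends to $\mathbb P(\sup_t\|\mathcal B(t)\|\le\kappa/\sqrt2)$.*

*(b) If $w=o(\sqrt n)$, then*

$$\operatorname{err}(X^F)\asymp_P\min\Big\{1,\frac{n^2}{w^5}\Big\},\qquad \operatorname{err}(X^B)\asymp_P\min\Big\{1,\frac n{w^3}\Big\}.$$

*The first rate also holds for the largest error of a minimizer. For both $X^F$ and $X^B$, the shrinkage $1-\|X\|_F/\|W\|_F$ is positive with probability tending to one and has the same order as the error.*

*(c) If $w=o(n^{2/5})$, then $\|X^F\|_F/\|W\|_F\to0$ in probability. If $w=o(n^{1/3})$, the same holds for $X^B$.*

Part (a) is proved in the Appendix. In the rest of this section, $w=o(\sqrt n)$ and $n$ is large. Constants $c,C>0$ may depend on $r$.

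### 4.2 Total size of the kinks

We have $\mathbb EG_x=\mu_xI$, where $\mu_0=\mu_L=\frac12$ and $\mu_x=1$ otherwise. Put $Z_x=G_x-\mu_xI$ and $\eta=(\log n/w)^{1/4}$. By Bernstein's inequality, the event

$$\mathcal G=\{\max_x\|Z_x\|\le\eta\}$$

fails with probability smaller than any fixed negative power of $n$.

By (6), $S_xG_xS_x\preceq G_{x-1}+G_{x+1}$, with absent terms read as zero. Hence $S_x\preceq2I$ on $\mathcal G$, and feasibility then gives $S_x\succeq I/2$. Define

$$H_x=S_x-I,\qquad R_x=H_x+H_{x+1},\qquad\rho_x=\operatorname{tr}R_x,\qquad\rho=\sum_{x<L}\rho_x.$$

For an interval $J$, let $\rho(J)$ be the sum of $\rho_x$ over the edges inside $J$. Both terms in

$$R_x=(S_{x+1}-S_x^{-1})+H_xS_x^{-1}H_x$$

are positive semidefinite, and the roles of $x$ and $x+1$ can be exchanged. The square root is Lipschitz on matrices with spectrum in $[\frac12,2]$. So on $\mathcal G$,

$$\|H_x\|^2+\|H_{x+1}\|^2+\|S_{x+1}-S_x^{-1}\|+\|K_x-I\|\le C\rho_x.\tag{8}$$

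**Lemma 1.** *Let $\xi_x$ be a centered symmetric matrix depending only on $G_x$. Suppose that $\mathbb E\|\xi_x\|^6\le Cw^{-3}$, and that $\max_x\|\xi_x\|=o(1)$ on $\mathcal G$. Then there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le Cn/w^3$ such that, on $\mathcal G$,*

$$\Big|\sum_x\langle\xi_x,H_x\rangle\Big|\le\rho/4+\Xi.$$

*Proof.* Call an interval $J$ *calm* if $\|\sum_{x\in J'}(-1)^x\xi_x\|\le\frac18$ for every subinterval $J'$. By the Doob and Marcinkiewicz–Zygmund inequalities, $J$ fails to be calm with probability at most $C(|J|/w)^3$.

Cut $\{0,\dots,L\}$ into intervals of length between $w$ and $2w$. Bisect repeatedly until every interval is calm or a singleton. The resulting partition satisfies

$$\mathbb E\sum_J\frac1{|J|}\le C\,\frac Lw\Big(\frac1w+\sum_{k\ge0}2^k\,2^{-3k}\,\frac{2^k}w\Big)\le\frac{Cn}{w^3}.$$

On $\mathcal G$, all intervals with at most three points are calm. So every final interval $J$ is calm and contains an edge.

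Choose the edge $(z,z+1)$ in $J$ with the smallest $\rho_z$. By (8),

$$\|H_z\|_*\le C\sqrt{\rho(J)/|J|}\le\rho(J)+C/|J|.$$

The sequence $(-1)^xH_x$ has increments $\pm R_x$, of nuclear norm $\rho_x$. Summation by parts from $z$ gives

$$\Big|\sum_{x\in J}\langle\xi_x,H_x\rangle\Big|\le\tfrac18\big(\|H_z\|_*+\rho(J)\big)\le\tfrac14\rho(J)+C/|J|.$$

Summing over $J$ completes the proof. ∎

**Proposition 3.** $\mathbb E[\rho\,1_{\mathcal G}]\le Cn/w^3$.

*Proof.* The constant sequence $I$ is feasible in (4), so

$$0\ge\sum\langle G_x,H_x\rangle=\rho/2+\sum\langle Z_x,H_x\rangle.$$

Lemma 1 with $\xi=Z$ gives $\rho\le4\Xi$ on $\mathcal G$. ∎

### 4.3 The number of kinks

Proposition 3 controls the sum of the squared angles. To control the sum of the angles, we show that few of them are nonzero.

Put $T_x=S_x$ for odd $x$ and $T_x=S_x^{-1}$ for even $x$. In these variables the constraints of (4) are linear: $T_a\succeq T_{a\pm1}\succ0$ for odd $a$. The kinks are the edges with $T_{x+1}\neq T_x$.

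**Proposition 4.** $\mathbb E[N1_{\mathcal G}]\le Cn/w^2$.

*Proof.* The function $\Phi$ is concave on the product of the positive definite cones. Since the minimizer in (4) is unique, $\nabla\Phi=S$. By Alexandrov's theorem, $\Phi$ has a second-order expansion almost everywhere. Let $\Delta\Phi\le0$ be the trace of this pointwise Hessian.

*Each kink contributes curvature.* Fix a point $G\in\mathcal G$ at which the expansion exists. Consider the sequences $\dot T$ with $\dot T_0=0$ and

$$\dot T_{x+1}-\dot T_x=\tau_x(T_{x+1}-T_x),\qquad\tau_x\in\mathbb R.$$

They form a space of dimension $N$, and $T+\epsilon\dot T$ is feasible for small $\epsilon$ of either sign. In the original variables this curve is $S+\epsilon\dot S+\epsilon^2\ddot S+O(\epsilon^3)$, where

$$(\dot S_x,\ddot S_x)=(\dot T_x,0)\quad(x\text{ odd}),\qquad(\dot S_x,\ddot S_x)=(-S_x\dot T_xS_x,\ \dot S_xS_x^{-1}\dot S_x)\quad(x\text{ even}).$$

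Optimality gives $\langle G,\dot S\rangle=0$. The bounds on $G_x$ and $S_x$ give $\langle G,\ddot S\rangle\le4\|\dot S\|_F^2$. Using the curve as a competitor,

$$\Phi(G-5\epsilon\dot S)\le\Phi(G)-5\epsilon\langle\dot S,S\rangle-\epsilon^2\|\dot S\|_F^2+O(\epsilon^3).$$

The Hessian is thus at most $-\frac2{25}$ on an $N$-dimensional subspace. As it is negative semidefinite, $-\Delta\Phi\ge2N/25$.

*The mean curvature is small.* The joint Wishart density $p$ of $G$ satisfies

$$\nabla_{G_x}\log p=w\xi_x,\qquad\xi_x=\frac{2w\mu_x-r-1}{2w}\,G_x^{-1}-I.$$

The inverse Wishart mean formula gives $\mathbb E\xi_x=0$. Each fixed moment of $\|G_x^{-1}\|$ is bounded for large $w$, so $\xi$ satisfies the assumptions of Lemma 1.

The distributional Laplacian of $-\Phi$ is a nonnegative measure whose absolutely continuous part is $-\Delta\Phi$. For a smooth, compactly supported $0\le\chi\le1$, it follows that

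$$\int(-\Delta\Phi)\chi p\le\int\langle S,\nabla(\chi p)\rangle.$$

Take cutoffs equal to one on an exhausting sequence of compact sets, with $\|\nabla\chi\|_F\le C\sum_x(1+\|G_x^{-1}\|)$. Dominated convergence applies on the right, because $\|S_x\|\le\|G_x^{-1}\|\sum_y\operatorname{tr}G_y$. With Fatou's lemma on the left, we obtain

$$\tfrac2{25}\,\mathbb E[N1_{\mathcal G}]\le w\,\mathbb E\sum\langle S_x,\xi_x\rangle=w\,\mathbb E\sum\langle H_x,\xi_x\rangle.$$

By Lemma 1 and Proposition 3, the event $\mathcal G$ contributes at most $Cn/w^2$ to the right side. The sum has a second moment polynomial in $n$, so the complement contributes $o(1)$ by Cauchy–Schwarz. ∎

### 4.4 Kinks occur in every direction

Put $\Theta_x=(I-K_x^TK_x)^{1/2}$. A **cell** is a pair $J,J'$ of consecutive intervals in $\{1,\dots,L-1\}$, each with $w$ points. It is **charged** if

$$\sum_{x\in J}(-1)^xZ_x\preceq-6I\qquad\text{and}\qquad\sum_{x\in J'}(-1)^xZ_x\succeq6I.$$

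By the central limit theorem, each sum converges to a nondegenerate Gaussian symmetric matrix. A cell is therefore charged with probability at least some $p_0=p_0(r)>0$, and disjoint cells are independent.

**Proposition 5.** *Fix $B>0$. For large $n$, on $\mathcal G$, every charged cell with $\rho(J\cup J')\le B/w$ satisfies $\sum\Theta_x^2\succeq I/w$, where the sum runs over the edges of the cell.*

*Proof.* Adding the two identities in (6) gives

$$G_x+S_xG_xS_x=(P_x+Q_x)+(P_{x-1}+Q_{x-1}).$$

Here $\|P_x+Q_x\|\le\|G_x\|+\|G_{x+1}\|\le3$. So the alternating sum of the left side over $J$ telescopes and has norm at most $6$. On the other hand,

$$G_x+S_xG_xS_x=2(I+Z_x+H_x)+O(\|H_x\|^2+\eta\|H_x\|),$$

and $(-1)^xH_x=I-T_x+O(\|H_x\|^2)$. By (8), $\sum_J\|H_x\|^2=O(1/w)$, and hence $\sum_J\|H_x\|=O(1)$. Therefore

$$\Big\|\sum_{x\in J}(-1)^xZ_x-\sum_{x\in J}(T_x-I)\Big\|\le4+o(1)\le5,$$

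and the same holds for $J'$. Since the cell is charged, the mean of $T$ over $J'$ exceeds its mean over $J$ by at least $2I/w$.

Each increment of $T$ has the form $\pm D_x$ with $D_x\succeq0$. Any difference of two values of $T$ in the cell is at most $\sum D_x$, so $\sum D_x\succeq2I/w$. Finally,

$$\Theta_x^2=S_{x+1}^{-1/2}(S_{x+1}-S_x^{-1})S_{x+1}^{-1/2},$$

and the middle factor is either $D_x$ or $T_{x+1}^{-1}D_xT_x^{-1}$. By (8), $\Theta_x^2=D_x+O(\rho_x^{3/2})$. These errors sum to $O(w^{-3/2})$. ∎

### 4.5 Proof of Theorem 1(b) and (c)

We work on $\mathcal G$, where $\|W\|_F\asymp n$. Write $\delta=n/w^{5/2}$, and note that $1/w\ll n/w^3\ll\delta^2$.

**Upper bounds.** By (8) and Proposition 3, the mean of $\|H_x\|^2$ over $x$ is $O_P(w^{-2})$. So (5) gives, for all minimizers at once,

$$\operatorname{err}(X)\le C\max_{a,b}\|\Gamma_{ab}-I\|+O_P(1/w).\tag{9}$$

The maximum never exceeds $2$. For $X^B$ it is at most $\sum\|K_x-I\|\le C\rho=O_P(n/w^3)$.

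For an arbitrary minimizer, $\|E_{x+1}-E_x\|^2\le2\|K_x-I\|$, which vanishes away from the kinks. By Cauchy–Schwarz, $\sum\|E_{x+1}-E_x\|\le C\sqrt{N\rho}$. For $x<y$,

$$\Gamma_{xy}-I=\sum_{z=x}^{y-1}(K_z-I)+\sum_{z=x}^{y-1}(E_x-E_z)^T(E_{z+1}-E_z).$$

Its norm is at most $C(1+N)\rho$, which is $O_P(\delta^2)$ by Propositions 3 and 4.

**Good cells.** Fix an integer $q\ge3$ and $\epsilon>0$. Until (11), constants may depend on them. Divide $\{0,\dots,L\}$ into $q$ nearly equal parts, and fill each part with disjoint cells. With probability at least $1-\epsilon-o(1)$, we have $\rho\le Cn/w^3$ and $N\le Cn/w^2$, and each part has at least $p_0n/(4qw^2)$ charged cells.

Call a charged cell *good* if its share of $\rho$ is at most $B/w$ and it has at most $B$ kinks. For a large enough constant $B$, each part contains at least $h=\lceil p_0n/(8qw^2)\rceil$ good cells. We say that $x$ and $y$ are *separated* if a whole part lies strictly between them.

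**Decay along the central path.** Let $A$ be the product of the $K_x$ over a good cell. Since $\sum\|K_x-I\|=O(1/w)$, Proposition 5 gives

$$A^TA=I-\sum\Theta_x^2+O(w^{-2})\preceq\Big(1-\frac1{2w}\Big)I.$$

By Proposition 2, the matrix $X^B$ satisfies

$$\|\Gamma_{xy}\|\le\exp(-cn/w^3)\qquad\text{for separated }x,y.\tag{10}$$

**A minimizer with faster decay.** Let $g=\min\{h,\lfloor\tau\sqrt w\rfloor\}$, where $\tau$ is a small constant chosen below. In each part, form $\lfloor h/g\rfloor$ disjoint groups of $g$ successive good cells. The *span* of a group is the smallest interval containing it. At least half of the spans in a part have a share of $\rho$ of at most $2\rho/\lfloor h/g\rfloor\le Cg/w$. Retain only those groups.

We apply (7) with $\widehat K_x$ equal to one of

$$\begin{pmatrix}K_x&-(I-K_xK_x^T)^{1/2}\\ \Theta_x&K_x^T\end{pmatrix},\qquad\begin{pmatrix}K_x&0\\0&I\end{pmatrix},\qquad\begin{pmatrix}K_x&0\\0&0\end{pmatrix}.$$

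The first matrix is the Halmos dilation of $K_x$, and it is orthogonal. We use it on the edges of the cells of retained groups. We use the second on the other edges of their spans, and the third everywhere else.

A good cell has at most $B$ kinks, each with $\|\widehat K_x-I\|\le C/\sqrt w$ and $\|\Theta_x\|\le C/\sqrt w$. Since $\|\Theta_x\|\Theta_x\succeq\Theta_x^2$, Proposition 5 gives $\sum\Theta_x\succeq cI/\sqrt w$ over the cell.

Over a retained span, therefore, $\sum\|\widehat K_x-I\|\le Cg/\sqrt w$. Expand the product of the $\widehat K_x$ over the span around the identity. Its lower left block is the sum of the $\Theta_x$ over the $g$ cells, plus an error $O(g^2/w)$. These constants do not depend on $\tau\le1$. For small $\tau$, the block thus has least singular value at least $cg/\sqrt w$. The product is a contraction, so its upper left block has norm at most $1-cg^2/w$.

Each span is flanked by matrices of the third kind, so these upper left blocks multiply in (7). Each part contains at least $h/(4g)$ retained spans. We have thus constructed a minimizer $X'$ with

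$$\|\Gamma_{xy}\|\le\exp(-chg/w)\le\exp(-c\min\{\delta^2,\delta\})\qquad\text{for separated }x,y.\tag{11}$$

**From decay to shrinkage.** Put $\psi_{ab}(M)=\operatorname{tr}(G_aMG_bM^T)$ and $M_{ab}=S_a^{1/2}\Gamma_{ab}S_b^{1/2}$. Then

$$\|X\|_F^2=4w^2\sum_{a,b}\psi_{ab}(M_{ab}),\qquad\|W\|_F^2=4w^2\sum_{a,b}\psi_{ab}(I).$$

On $\mathcal G$, with constants depending only on $r$, we have $\psi_{ab}(M_{ab})\le C\|\Gamma_{ab}\|^2$ and

$$\psi_{ab}(M_{ab})-\psi_{ab}(I)=\mu_b(\|\Gamma_{ab}\|_F^2-r)+O\big(\eta\|\Gamma_{ab}-I\|+\|H_a\|+\|H_b\|\big).$$

Let $e_n=\min\{1,n/w^3\}$ for $X=X^B$, and $e_n=\min\{1,\delta^2\}$ for $X=X'$. Take $q=3$. The main term above is never positive. By (10) and (11), it is at most $-ce_n$ for a fixed fraction of the pairs. By the upper bounds, the remainder averages to $O_P(\eta e_n+1/w)=o_P(e_n)$. Hence

$$\|X\|_F\le(1-ce_n)\|W\|_F$$

with probability at least $1-\epsilon-o(1)$. Since $\|X^F\|_F\le\|X'\|_F$ and $\operatorname{err}(X)\ge1-\|X\|_F/\|W\|_F$, part (b) follows.

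Under the assumptions of (c), the relevant bound (10) or (11) tends to zero. All but a fraction $3/q+o(1)$ of the pairs are separated, so $\|X\|_F^2/\|W\|_F^2\le C/q+o(1)$. Since $q$ and $\epsilon$ were arbitrary, part (c) follows. ∎

## 5 Discussions

### 5.1 Regularization and corruptions

The singular value thresholding algorithm of Cai et al. (2010) targets the completion $X_\tau$ that minimizes $\tau\|X\|_*+\frac12\|X\|_F^2$. Comparing its objective value with that of $X^F$ shows $\|X_\tau\|_F\le\|X^F\|_F$. The lower bound and the collapse proved for $X^F$ therefore hold for every $\tau>0$ simultaneously.

Now suppose that the data are corrupted and that we minimize $\|X\|_*+\lambda\|E\|_1$, subject to $X+E$ matching the observations. If an optimal $E$ equals the true corruption, its optimal partners $X$ are precisely the minimizers of (1). Even perfect detection of the corruptions thus leaves the optimal set analyzed in Theorem 1.

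### 5.2 The diagonal band

In rank one, we can show that the exponent $2/5$ does not depend on the block structure.

**Theorem 2.** *Let $r=1$, let the factors be independent and standard Gaussian, and let $\Omega=\{(i,j):|i-j|\le w\}$ with $w/\log n\to\infty$.*

*(a) If $w/(n^{2/5}\log n)\to\infty$, the largest error of a minimizer of (1) tends to zero in probability.*

*(b) If $w=o(n^{2/5})$, then $\|X^F\|_F/\|W\|_F\to0$ in probability.*

The proof is given in the Appendix.

## 6 Conclusion

For Gaussian factors of any fixed rank on a block band, we have described the optimal set of nuclear norm minimization and found the order of the error of its two standard solutions. Locality alone is enough to make them collapse, on clean data that a rank constraint completes exactly. This gives a rigorous counterpart to the empirical case made by Wang et al. (2015) for keeping the rank constraint.

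Several questions remain open. On the diagonal band we treat only rank one, and with a logarithmic gap, because the reduction in Proposition 1 needs the blocks to form a chain. Growing rank, dense noise and the smoothly varying factors of real camera motion also lie outside our results.

## A Appendix

### A.1 Proof of Theorem 1(a)

Let $s\succ0$ solve $sU^TUs=V^TV$. The factorization $W=(Us^{1/2})(Vs^{-1/2})^T$ is balanced, so it attains $\|W\|_*$. Thus $W$ is a minimizer exactly when $T_x\equiv s$ solves (4). In that case there are no kinks, all frames coincide, and $W$ is the only minimizer. The case $\kappa=0$ now follows from part (b), so assume $\kappa>0$.

For the candidate $T_x\equiv s$, put $\widetilde G_x=S_x^{1/2}G_xS_x^{1/2}$ and $\pi_x=S_x^{1/2}P_xS_x^{1/2}$. The optimality conditions become

$$\widetilde G_x=\pi_x+\pi_{x-1},\qquad\pi_x\succeq0,\qquad\pi_{-1}=\pi_L=0.$$

For $0\le x<L$, the equations have the solution

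$$\pi_x=\tfrac12I+(-1)^x\Sigma_x,\qquad\Sigma_x=\sum_{y\le x}(-1)^y(\widetilde G_y-\mu_yI),$$

and the choice of $s$ gives $\Sigma_L=0$.

We have $s-I=O_P(n^{-1/2})$, and on $\mathcal G$,

$$(-1)^y(\widetilde G_y-G_y)=-\mu_y(s-I)+O\big(\|s-I\|(\eta+\|s-I\|)\big).$$

Since $L=O(\sqrt n)$, the process $\Sigma_x$ differs uniformly by $o_P(1)$ from the walk $\sum_{y\le x}(-1)^yZ_y$ with its chord subtracted. The off-diagonal entries of this walk have total variance $n/(2w^2)$. By Donsker's theorem, $\Sigma_{\lfloor tL\rfloor}$ converges in law to $\mathcal B(t)/(\sqrt2\kappa)$. If $\kappa=\infty$, it converges to zero by Doob's inequality.

Consecutive values of $\Sigma$ differ by $o_P(1)$, uniformly in $x$. Therefore

$$\min_x\lambda_{\min}(\pi_x)=\tfrac12-\max_x\|\Sigma_x\|+o_P(1).$$

The law of $\sup_t\|\mathcal B(t)\|$ has no atoms, and the claim follows. ∎

### A.2 Proof of Theorem 2

Write $W=uv^T$, $p_i=u_i^2$, $q_j=v_j^2$ and $\lambda=\log n$. Let $\bar p_k$ and $\bar q_k$ be the partial sums. With probability tending to one, the sum of $p$ or $q$ over every interval of length $a\ge\lambda$ is $a+O(\sqrt{a\lambda})$. We work on this event.

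**The taut string.** Form the staircase polygon

$$\bigcup_{(i,j)\in\Omega}[\bar p_{i-1},\bar p_i]\times[\bar q_{j-1},\bar q_j],$$

and take the shortest path in it from $(0,0)$ to $(\bar p_n,\bar q_n)$. This path is monotone and piecewise linear. Its slope can increase only at the upper corners $(\bar p_k,\bar q_{k+w})$, and can decrease only at the lower corners $(\bar p_{k+w},\bar q_k)$. Each segment $e$ covers an interval of rows and an interval of columns, and we denote its slope by $s_e^2$. Almost surely, no segment has a grid point in its interior.

Call a segment *extremal* if its slope is a local maximum or minimum. This includes the first and last segments. A *run* extends from one extremal segment to the next, both included.

Suppose that there is a bend. A local maximum covers $a$ rows and either $a-w$ or $a-2w$ columns. Its rise therefore exceeds its horizontal extent by at most $C\sqrt{a\lambda}-w$, and its slope is at most $1+C\lambda/w$. The symmetric bound for local minima shows that $s_e=1+O(\lambda/w)$ for every $e$. This in turn forces $a\ge cw^2/\lambda$ for extremal segments. Hence there are $O(1+n\lambda/w^2)$ runs.

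With probability tending to one, each run has $O(\lambda)$ bends. Indeed, the bends of an increasing run are the vertices of the convex minorant of the walk $(\bar p_k,\bar q_{k+w})$ over some interval, and this walk has i.i.d. increments. We use the classical cyclic shift argument (Baxter 1961). Almost surely, exactly one cyclic shift of a block of increments lies above its chord, and shifting does not change the chord. The probability of $f$ faces on an interval of length $a$ is therefore

$$\frac1{f!}\sum_{a_1+\dots+a_f=a}\frac1{a_1\cdots a_f}\le\frac{(1+\lambda)^f}{f!}.$$

A union bound over intervals and over $f\ge C\lambda$ proves the claim. Decreasing runs are handled symmetrically.

**The minimizers.** Write a feasible matrix as $X_{ij}=u_iv_j\langle\alpha_i,\beta_j\rangle$. Let $\pi_{ij}$ be the horizontal extent of the path in the rectangle $(i,j)$, and let $e$ be the segment crossing it. The factorization cost is

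$$\tfrac12\sum p_i|\alpha_i|^2+\tfrac12\sum q_j|\beta_j|^2=\sum\pi_{ij}\big(s_e+\tfrac12|\alpha_i-s_e\beta_j|^2\big).$$

It equals the lower bound $\sum\pi_{ij}s_e$ exactly when $\alpha_i=\alpha_e$ and $\beta_j=\alpha_e/s_e$ on each segment, with $|\alpha_e|^2=s_e$. Such vectors are feasible if and only if $\langle\alpha_e,\alpha_f\rangle=s_f$ whenever a row of $e$ and a column of $f$ meet in $\Omega$.

If $e$ follows $f$ and they meet in this way, no lower corner can be a bend between them. If $e$ precedes $f$, no upper corner can be. In both cases, $e$ and $f$ lie in one run and $s_e\ge s_f$. So the lower bound is attained whenever each run has the Gram matrix $\min\{s_e,s_f\}$, which is positive semidefinite. Consecutive runs share only one vector, so these Gram matrices can be realized simultaneously.

**Part (a).** If there is no bend, $W$ is the only minimizer. Otherwise, consecutive segments do meet in $\Omega$, so every minimizer has

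$$|\alpha_e-\alpha_f|^2=|s_e-s_f|=O(\lambda/w)$$

at each bend. The vectors $\alpha_e$ then have diameter $O\big(\lambda(1+n\lambda/w^2)\sqrt{\lambda/w}\big)=o(1)$. Hence $X_{ij}/W_{ij}\to1$ uniformly.

**Part (b).** Let $\theta$ be the angle between the two end vectors of a run with the Gram matrix above. Then $\cos^2\theta=s_{\min}/s_{\max}$, so $\theta\asymp\sqrt{s_{\max}-s_{\min}}=o(1)$.

The height of the path at $\bar p_k$ is within $2w$ of $\bar q_k$. If $\sum(q_i-p_i)\ge6w$ over a window of $w^2$ rows, some segment meeting that window therefore has slope at least $1+1/w$. If the sum is at most $-6w$, some segment has slope at most $1-1/w$. Both events have probability bounded below, and disjoint windows are independent.

With probability tending to one, a given interval containing a fixed fraction of the rows thus contains $cn/w^2$ successive descents from a high slope to a low slope. Different descents use different decreasing runs. By subadditivity of the square root, the angles of the runs used by one descent sum to at least $c/\sqrt w$. Discarding the first and last descents, we see that the runs inside the interval have total angle at least $cn/w^{5/2}$, which tends to infinity.

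Divide the indices into $m$ nearly equal parts and choose signs $\sigma_1,\dots,\sigma_m$. Place the vectors of all extremal segments in one plane, letting each run turn by $+\theta$ or $-\theta$. In part $k$, always turn toward angle $0$ if $\sigma_k=1$, and toward angle $\pi$ otherwise. The target is reached, up to $o(1)$, within the first $n/m^2$ rows of the part, and it is then maintained. The other vectors of a run lie within $o(1)$ of its end vectors, and each column shares its segment with a row at distance at most $w$.

The resulting minimizer satisfies $|X_{ij}|\le(1+o(1))|W_{ij}|$ everywhere. For $i$ in part $k$ and $j$ in part $l$, it also satisfies

$$X_{ij}=(\sigma_k\sigma_l+o(1))W_{ij},$$

apart from a fixed set containing a fraction $O(1/m)$ of the indices. Averaging over all signs gives a minimizer with $\|X\|_F^2\le(C/m+o(1))\|W\|_F^2$. Since $m$ is arbitrary, part (b) follows. ∎
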